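# Worst-Case Limits of Iterative Spectrum Balancing for Multicarrier Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for spectrum optimization have been accelerated in two ways: the power prices are updated by a subgradient or ellipsoid method, and the per-tone search is replaced by coordinate ascent. The combination, iterative spectrum balancing (ISB), was observed by Yu and Lui to converge with apparently polynomial iteration counts. This paper shows that no such guarantee holds in general. We consider weighted sum rates with a bit cap, and ISB with a fixed user order and an inner loop restarted from zero power. The main result is that, with six auxiliary users and strong crosstalk, the total powers returned by ISB can approximate, up to a common scale, any positive continuous function on a compact range of positive prices. Consequently, for fixed $K\ge 8$ users, every update rule that stays in such a range, containing $[1/3,3]$, and learns the channel only through ISB needs $\Omega(\epsilon^{-(K-7)})$ updates in the worst case to meet the power budgets within a factor $e^{\epsilon}$. With integer bit loading and $K$ part of the input, meeting them within any constant factor is PPAD-hard, even when the exact dual objective is computable in polynomial time. We also give a three-user example of nonconvergence, and a tone with exponentially spread weights on which the inner loop takes exponentially many sweeps.**

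***Index Terms*—Coordinate ascent, digital subscriber lines (DSLs), duality theory, iterative spectrum balancing (ISB), lower bounds, PPAD.**

## I. Introduction

The users of a multicarrier system interfere with each other on every tone, and each user's power budget ties its tones together. Dual methods remove the second coupling by charging each user a price for power. Optimal spectrum balancing (OSB) [2] solves the resulting per-tone problems by exhaustive search and finds the prices by nested bisection. Both steps are exponential in the number of users $K$.

Yu and Lui [1] addressed both costs. They replaced bisection by subgradient or ellipsoid updates, and exhaustive search by coordinate ascent. The resulting ISB algorithm has complexity $O(T_1T_2BNK)$, where $N$ is the number of tones, $B$ is the bit cap, $T_1$ counts inner sweeps, and $T_2$ counts price updates. They pointed out that the inexact inner loop leaves convergence unproved. They also reported convergence in all their experiments, and suggested on that evidence that $T_1$ and $T_2$ are polynomial in $K$.

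Later work has bounded the duality gap [5] and shown that finding the global optimum is NP-hard [4], [6]. Convergent methods have been built on convex approximations [7], [8]. These results do not settle the behavior of ISB, which neither solves a convex approximation nor promises a global optimum. We know of no earlier lower bound on its iteration counts.

This paper shows that the two accelerations are incompatible in the worst case. With exact per-tone search, the unused power is a subgradient of a convex function of the prices. With coordinate ascent restarted from zero, the powers of all but six users can follow essentially any continuous law. The price search then becomes a general fixed-point problem, and a better update rule cannot repair it. Our channels are designed for this purpose. They use unequal weights and strong crosstalk, and are not models of typical binders.

The approach comes from mathematical economics. The main theorem is an analog of the Sonnenschein–Mantel–Debreu theorem on excess demand [9], and the three-user example plays the role of Scarf's unstable economy [10]. Papadimitriou and Yannakakis [11] used the generality of excess demand to rule out efficient price adjustment, and we follow the same route. The fixed-point lower bounds that we use are due to Chen and Teng [13], building on [12], and to Deligkas *et al.* [14]. Budget multipliers are also known to be PPAD-hard to find in auctions [15]. In those markets the agents have different objectives. Here all users maximize the same Lagrangian, and the difficulty is created by the inner solver alone.

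Section II states the model. Section III gives the three-user example. Section IV proves the main theorem, and Section V derives the lower bounds for dual updates. Section VI treats the inner loop, and Section VII concludes.

## II. Iterative Spectrum Balancing

On one tone, user $k$ has power $S_k$ and sees noise plus interference $I_k=\sigma_k+\sum_{j\ne k}\alpha_{jk}S_j$. Its signal-to-interference-plus-noise ratio (SINR) is $S_k/I_k$. For weights $\omega_k>0$ and prices $\lambda_k\ge0$, the per-tone Lagrangian is

$$\sum_{k=1}^K\big(\omega_k\, r(S_k/I_k)-\lambda_kS_k\big).\tag{1}$$

Fix a bit cap $B\ge1$ and let $\gamma=2^B-1$. We treat two rate functions:

$$r(\xi)=\lfloor\log_2(1+\min\{\xi,\gamma\})\rfloor\qquad\text{and}\qquad r(\xi)=\ln(1+\min\{\xi,\gamma\}).$$

The first is the *integer loading* used for ISB in [1]. The second, *unrounded loading*, is included to show that the main results are not caused by rounding. Statements apply to both unless one is specified. In both cases $r(\xi)\le\xi$, and the largest rate is $R=r(\gamma)\ge\ln2$.

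For each price vector, ISB [1, Table I] initializes the powers and then performs *sweeps*. In a sweep, the users take turns in a fixed order, each maximizing (1) over its own power. The starting point and tie rule are not specified in [1]. We start from zero and take the smallest maximizer. The loop stops when a sweep changes nothing. Except in Section VI, we also impose an arbitrary limit of at least four sweeps, so that the output is always defined.

A user is *silent* if its power is zero. Raising one power never helps another user. Hence every turn results in

$$S_k\le\gamma I_k,\qquad \lambda_kS_k\le\omega_kR,\qquad S_k=0\ \text{ if }\ \lambda_kI_k\ge\omega_k.\tag{2}$$

Suppose that $\lambda_kI_k<\omega_k$ and that everyone with whom $k$ interferes is silent. Then $k$ makes its *single-user response*. With unrounded loading this is $\min\{\gamma I_k,\omega_k/\lambda_k-I_k\}$. With integer loading it is $(2^b-1)I_k$, where $b\le B$ is the largest integer with $2^{b-1}\lambda_kI_k<\omega_k$.

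Let $D_k(\lambda)$ be the power returned for user $k$, summed over the tones, and let $P_k$ be its budget. The subgradient update is

$$\lambda^{l+1}=\big[\lambda^l+s^l\big(D(\lambda^l)-P\big)\big]^+.\tag{3}$$

Any update rule aims at feasibility and complementary slackness, which we measure as follows.

*Definition 1:* A price vector $\lambda$ is *$\epsilon$-balanced* if $D_k(\lambda)\le e^\epsilon P_k$ for all $k$, and $D_k(\lambda)\ge e^{-\epsilon}P_k$ whenever $\lambda_k>0$.

No requirement is placed on the achieved rates. Throughout, $\|\cdot\|$ is the maximum norm. To *clip* a point to an interval or box is to replace it by the nearest point there.

## III. Nonconvergence With Three Users

The first example uses a continuous frequency variable, so the failure is not an effect of discretization. The idea is to form a negative feedback loop whose gain exceeds its damping.

*Theorem 1:* There is a three-user system with integer loading, $B=1$, and a piecewise continuous channel, with the following property. Let $0<s^l<1/8$ and $\sum_l s^l=\infty$. For almost every initial price vector in $[1,4]^3$, the iteration (3) does not converge, and $D(\lambda^l)$ does not converge to $P$.

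*Proof:* Take $\omega=(11,12,13)$ and the order $1,2,3$. Each band is parameterized by a variable $\theta$, with frequency element $df=m\theta\,d\theta$ for a constant $m$. Unlisted crosstalk coefficients are zero. Unlisted users have noise $13$ and are silent by (2). Let $\lambda\in[1,4]^3$, and let $c_k$ be $\lambda_k$ clipped to $[2,3]$.

1) Take $\theta\in[2,3]$, $m=1$, $\sigma_1=5/\theta$, $\sigma_2=1/\theta$, and $\alpha_{21}=40$. User 1 loads a bit. If user 2 loads a bit, it destroys that of user 1 and gains $12-11-\lambda_2/\theta$. It does so exactly when $\lambda_2<\theta$, and user 1 then becomes silent. The band adds $5(c_2-2)$ to $D_1$ and $3-c_2$ to $D_2$.

2) Take the same band with users $2,3$ in place of $1,2$. It adds $5(c_3-2)$ to $D_2$ and $3-c_3$ to $D_3$.

3) Take $\theta\in[2,3]$, $m=1/11$, $\sigma_1=11/\theta$, $\sigma_3=1/\theta$, and $\alpha_{13}=5/11$. User 1 transmits exactly when $\lambda_1<\theta$. User 3 uses power $6/\theta$ in that case and $1/\theta$ otherwise. The band adds $3-c_1$ to $D_1$ and $(1+5(3-c_1))/11$ to $D_3$.

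4) Give each user $k$ private bands with $\theta\in[1,2]\cup[3,4]$, $m=3/\omega_k$, and $\sigma_k=\omega_k/\theta$. They add $3-3(\lambda_k-c_k)$ to $D_k$.

Set $P=(6,6,42/11)$, $z_k=c_k-5/2$, and $\phi(\lambda_k)=z_k+3(\lambda_k-c_k)$. Then

$$D-P=\Big(-\phi(\lambda_1)+5z_2,\ -\phi(\lambda_2)+5z_3,\ -\phi(\lambda_3)-\tfrac5{11}z_1\Big).\tag{4}$$

The function $\phi$ has slopes $1$ and $3$, with $\phi(4)=-\phi(1)=7/2$. The cross terms have magnitude at most $5/2$. Hence (3) maps $[1,4]^3$ into itself and the projection is never active. Since (4) is $8$-Lipschitz, each update is injective with a Lipschitz inverse.

Now $\phi(\lambda_k)$ has the sign of $z_k$. At a zero of (4), the numbers $z_1,z_2,z_3,-z_1$ therefore have the same sign. So the only zero is $\lambda^*=(5/2,5/2,5/2)$. Convergence of the prices would force $\lambda^l\to\lambda^*$ because $\sum s^l=\infty$. Convergence of the powers to $P$ would force the same by compactness.

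Near $\lambda^*$, (4) equals $(M-I)(\lambda-\lambda^*)$, where $M$ has characteristic polynomial $t^3+125/11$. Thus $M-I$ has the eigenvalue $\nu=-1+(125/11)^{1/3}e^{i\pi/3}$. Its real part is positive because $125/11>8$. Let $w$ be a corresponding left eigenvector. Each update near $\lambda^*$ multiplies $w^T(\lambda-\lambda^*)$ by $1+s^l\nu$, whose modulus exceeds one. Convergence therefore requires some iterate to lie on the real line $w^T(\lambda-\lambda^*)=0$. The initial points for which this happens form a countable union of null sets. ■

Keeping the powers between price updates does not guarantee convergence either. Take a flat band of unit width, with integer loading, $B=1$, $\omega=(1,2)$, $\sigma_1=\sigma_2=\alpha_{21}=1$, $\alpha_{12}=0$, and $P=(3,1/2)$. If $\lambda_1$ starts at zero, it stays there. User 2 turns on when $\lambda_2<1$ and turns off when $\lambda_2\ge2$. Its price therefore crosses $[1,2]$ forever whenever $\sum s^l=\infty$.

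## IV. Universality of the Power Response

Theorem 1 concerns one update rule. To treat all rules, we ask which functions $D$ can arise. Exact maximization of (1) forces $(D(\lambda)-D(\lambda'))^T(\lambda-\lambda')\le0$. The main result of this paper is that ISB has no comparable structure.

*Theorem 2:* Let $d\ge1$, $\Lambda\ge3$, and $\epsilon>0$, and let $\Phi:[1/\Lambda,\Lambda]^d\to(0,\infty)^d$ be continuous. There are a constant $Q>0$ and a system with finitely many tones, $d$ *main* users of weight one, and six *auxiliary* users, such that for all $\lambda\in[1/\Lambda,\Lambda]^{d+6}$,

$$e^{-\epsilon}\le\frac{D_k(\lambda)}{Q\,\Phi_k(\lambda_1,\dots,\lambda_d)}\le e^{\epsilon},\qquad k=1,\dots,d.$$

At these prices, the inner loop is stationary after four sweeps.

The proof has three steps. Strong crosstalk makes users behave as switches. The switches are arranged so that a tone serves a chosen user only when the prices lie in a small cell. Shifted copies of that tone are then added together.

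### A. Switches

Fix weights of total $\Omega\ge1$, a bound $\Lambda\ge1$, and $0<\delta\le1/10$. Assume that all prices are at least $1/\Lambda$. Choose

$$0<\tau\le\frac{\min\{\delta,\min_k\omega_k\}}{3\Lambda2^B},\qquad s_0=\frac{\delta\tau}{3\Omega},\qquad A\ge\frac{3\Lambda\Omega^2R}{\delta s_0}.$$

A user is *loud* if its power is at least $s_0$. User $v$ is a *target* of $u$ if $\alpha_{uv}=A$. A *switch* is a user with noise $\tau$ and price at most $\Lambda$ that interferes only with its targets. Its *stake* $H$ is the total weighted rate of its targets when its own power is set to zero.

*Lemma 1:* The following hold at every turn of the inner loop.

a) A target of a loud user becomes silent at its turn. All targets of a loud user together have weighted rate at most $\delta/3$.

b) A switch of weight $\omega$ that hears no interference and has $H\le\omega R-\delta$ becomes loud, with weighted rate at least $\omega R-\delta$. If its targets are silent, its power is exactly $\gamma\tau$.

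c) Suppose that a switch of weight $\omega$ has a target of weight at least one which, with the switch silent, has $I\le1$ and SINR in $[1/3,\gamma]$. Then the switch becomes either silent or loud. It becomes silent if $H\ge\omega R+\delta$.

*Proof:* A target of a loud user has $I\ge As_0\ge\Lambda\Omega$, so (2) silences it. By (2), no power exceeds $\Lambda\Omega R$. The total weighted rate of the targets is therefore at most $\Lambda\Omega^2R/(As_0)\le\delta/3$. This proves a).

Let $\Delta(S)$ be the change in (1) when the switch uses power $S$ instead of zero. Its own weighted rate is at most $\Omega S/\tau=\delta S/(3s_0)$. Thus $\Delta(S)<\delta/3$ for $S<s_0$. In case b),

$$\Delta(\gamma\tau)\ge\omega R-H-\delta/3\ge2\delta/3,$$

so the maximizer is loud. For $S\ge s_0$, part a) gives

$$\Delta(S)\le\omega\, r(S/I)-H+\delta/3.\tag{5}$$

Comparing the last two displays gives the rate bound. The final claim of b) is the single-user response.

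For c), let $0<S<s_0$. With integer loading the switch earns nothing, so $\Delta(S)<0$. With unrounded loading, the target's SINR falls from $\xi$ to $\xi/(1+t)$, where $t\ge AS\ge S/s_0$. The target loses rate

$$-\ln\Big(1-\frac{\xi}{1+\xi}\cdot\frac{t}{1+t}\Big)\ge\frac{S}{8s_0}>\frac{\delta S}{3s_0}.$$

Again $\Delta(S)<0$. If $H\ge\omega R+\delta$, then (5) also excludes $S\ge s_0$. ■

### B. A Tone That Recognizes a Price Cell

Write $x=(\ln\lambda_1,\dots,\ln\lambda_d)$, and fix $0<\rho\le\eta\le1/20$. For integer loading, set

$$C=[0,\eta]^d,\qquad\sigma=p_0=e^{-\eta},\qquad W=d-\tfrac12 .$$

For unrounded loading, set

$$C=\Big\{x\ge0:\sum_jx_j\le\eta\Big\},\qquad\sigma=\tfrac23,\qquad p_0=\tfrac13,\qquad W=d\ln\tfrac32-\eta .$$

Let $C^+=C+[-\rho,\rho]^d$ and $C^-=\{x:x+[-\rho,\rho]^d\subseteq C\}$.

*Lemma 2:* For each main user $k$ there is a tone with the following behavior whenever all prices are at least $1/\Lambda$ and the auxiliary prices are at most $\Lambda$. After four sweeps the powers are stationary, and all main users other than $k$ are silent. Either $k$ is silent too (the tone *rejects*), or $|\ln(S_k/p_0)|\le9\eta$ (the tone *accepts*). The tone accepts if $x\in C^-$ and rejects if $x\notin C^+$. The weights and order do not depend on $k$.

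*Proof:* Take $\delta=\rho/(d+1)$. The users are listed below in their update order.

| User | Weight | Noise | Targets |
|---|---|---|---|
| $a_1$ | $1$ | $\tau$ | $a_2,a_3$ |
| each main user | $1$ | $\sigma$ | $a_4$ |
| $a_2$ | $W/R$ | $\tau$ | $a_3$ and all main users |
| $a_3$ | $d+1$ | $\tau$ | $a_2$ and all main users except $k$ |
| $a_4$ | $d+2$ | $\tau$ | all other users except $a_6$ |
| $a_5$ | $d+2$ | $\tau$ | all other users |
| $a_6$ | $d+4$ | $\tau$ | $a_1,a_4,a_5$ |

In addition, $a_1$ has crosstalk coefficient $(1-\sigma)/(\gamma\tau)$ into each main user. All other coefficients are zero. Thus $a_2,\dots,a_6$ are switches.

*First sweep.* User $a_1$ takes power $\gamma\tau$, so each main user has $I=1$. Main user $j$ stays silent if $x_j\ge0$. If $x_j\le-\delta$, it takes power at least $\delta\ge s_0$. Users $a_2$ and $a_3$ are silenced by $a_1$.

By Lemma 1c), applied with target $a_1$, user $a_4$ becomes silent or loud. It is loud if $x\ge0$, by Lemma 1b). It is silent if some $x_j\le-\delta$, by Lemma 1a).

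If $a_4$ is silent, then $a_5$ hears nothing and has stake at most $(d+1)R$. It becomes loud and silences everyone else by the end of the second sweep. The tone rejects.

Assume from now on that $a_4$ is loud, so that every $x_j>-\delta$. Then $a_5$ stays silent. User $a_6$ hears nothing and has stake at most $(d+3)R$, so it becomes loud.

*Second sweep.* User $a_4$ silences all users before it. User $a_6$ then silences $a_4$ and $a_5$. From here on $a_6$ has power $\gamma\tau$ and keeps $a_1,a_4,a_5$ silent.

*Third sweep.* Each main user makes its single-user response to noise $\sigma$. User $a_2$ hears nothing, and its stake $H$ is the sum of their rates. If $H\le W-\delta$, it becomes loud.

With integer loading, user $j$ loads one bit if $x_j<\eta$ and none otherwise. By Lemma 1b) and c), $a_2$ is silent if all $x_j<\eta$, and loud otherwise.

With unrounded loading, user $j$ has power $(e^{-x_j}-2/3)^+$, which is below the cap. Hence

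$$H-W=\eta-\sum_j\min\{x_j,\ln\tfrac32\}.$$

Suppose that $H>W-\delta$. Some main user then has rate above $\ln\frac32-\eta-\delta>\ln\frac43$, so Lemma 1c) applies. Thus $a_2$ is silent or loud, and it is silent if $\sum_jx_j\le\eta-\delta$. Also, each minimum in the display is less than $\eta+d\delta<\ln\frac32$. Therefore $\sum_jx_j<\eta+\delta$, and the positive parts of the $x_j$ sum to less than $\eta+\rho$. This implies $x\in C^+$.

In both models, then, $a_2$ is silent or loud. It is silent if $x\in C^-$ and loud if $x\notin C^+$. If it is loud, $a_3$ stays silent. If it is silent, $a_3$ hears nothing, has stake at most $dR$, and becomes loud.

*Fourth sweep.* Whichever of $a_2,a_3$ is loud silences its targets and takes power $\gamma\tau$. The transmitting set is now $\{a_2,a_6\}$ or $\{k,a_3,a_6\}$, and it is stationary. In the latter case, $S_k/p_0$ equals $1$ with integer loading and $3e^{-x_k}-2$ with unrounded loading. Since $-\eta\le x_k\le2\eta$, this ratio is within $6\eta$ of one, which gives the stated bound. ■

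We will also use the *blank* version of this tone, in which $k$ is made a target of $a_3$. The same proof shows that all main users end silent on it. When the original tone rejects, both versions end in the same state.

The zero start is not essential to Lemma 2. For any prescribed positive starting powers, append one user of weight one and noise $\Lambda$, last in the order, with sufficiently large crosstalk into everyone. By (2), the first sweep then sets all powers to zero.

### C. Superposition

The cell can be moved by changing the unit of power. For $t\in\mathbb R^d$, with $t_u=0$ for auxiliary users, replace $\sigma_j$ by $e^{-t_j}\sigma_j$ and $\alpha_{ij}$ by $e^{t_i-t_j}\alpha_{ij}$. At log-prices $x$, this tone behaves as the original does at $x-t$, with each power $S_j$ multiplied by $e^{-t_j}$. Call it tone $(k,t)$.

Given $\Lambda$ and $\eta$, choose $\rho$ so that the volumes of $C^\pm$ are within a factor $e^{\eta/2}$ of $\operatorname{vol}C$. These sets are bounded and convex. So for small enough $h>0$, the number of points of $h\mathbb Z^d$ in every translate of $-C^\pm$ is within a factor $e^\eta$ of $h^{-d}\operatorname{vol}C$. Define

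$$\mathcal T=\{t\in h\mathbb Z^d:\|t\|\le1+\ln\Lambda\},\qquad Q=\frac{p_0\operatorname{vol}C}{\eta h^d}.$$

Build the tones of Lemma 2 with $3\Lambda^2$ in place of $\Lambda$, so that the lemma covers all shifted prices.

*Lemma 3:* Let $G_k:\mathbb R^d\to[0,\infty)$ vary by at most $\zeta$ between points at distance at most $2\eta$. For each $t\in\mathcal T$, take $n_k(t)=\lceil e^{G_k(t)}/\eta\rceil$ copies of tone $(k,t)$. If all prices lie in $[1/\Lambda,\Lambda]$, the total power $D_k$ of user $k$ on these tones satisfies

$$\big|\ln(D_k/Q)-G_k(x)+x_k\big|\le13\eta+\zeta.\tag{6}$$

The upper bound on $D_k$ remains valid if main prices exceed $\Lambda$.

*Proof:* Every accepting $t$ lies in $x-C^+$, so $\|t-x\|\le2\eta$. Its copies together carry power $p_0e^{G_k(x)-x_k}/\eta$, up to a logarithmic error. This error is at most $9\eta$ from Lemma 2, plus $2\eta$ from replacing $t_k$ by $x_k$, plus $\eta$ from the ceiling, plus $\zeta$.

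The number of accepting $t$ is at most $e^\eta h^{-d}\operatorname{vol}C$. If $\|x\|\le\ln\Lambda$, all lattice points of $x-C^-$ belong to $\mathcal T$ and accept. The number is then at least $e^{-\eta}h^{-d}\operatorname{vol}C$. ■

*Proof of Theorem 2:* Let $\bar x$ be $x$ clipped to $[-\ln\Lambda,\ln\Lambda]^d$. Put $G_k(x)=\bar x_k+\ln\Phi_k(e^{\bar x})+c$, where $c$ makes all $G_k$ nonnegative. These functions are uniformly continuous, so $13\eta+\zeta\le\epsilon$ for small $\eta$. Take the tones of Lemma 3 for all $k$. Tones built for one main user give no power to the others. The result follows from (6) after absorbing $e^c$ into $Q$. ■

## V. Lower Bounds for Dual Update Methods

Give each main user the budget $Q$. By (6), balancing the main users then amounts to solving $G(x)\approx x$.

The auxiliary users are handled with private tones. Suppose that $N_0$ tones have been built. Give each auxiliary user $u$ a further $L$ tones with no crosstalk, on which it has noise $2\omega_u/3$ and every other user $v$ has noise $\Lambda\omega_v$. Let $P_u$ be the power that $u$ spends on these tones at price one. Choose $L$ so that

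$$N_0\omega_uR<\min\{e^\epsilon-1,e^{-\epsilon}\}\,P_u\quad\text{for every auxiliary }u.\tag{7}$$

By (2), user $u$ meets Definition 1 when $\lambda_u=1$ and violates it when $\lambda_u\ge3/2$. Other users with prices at least $1/\Lambda$ are unaffected.

### A. Number of Updates

A *dual update rule* is a possibly randomized procedure that knows $K$, $N$, the weights, and the budgets. It proposes price vectors and sees the full power and bit allocation that ISB returns for each. It has no other access to the channel. Subgradient, ellipsoid, and bisection searches all have this form.

With exact per-tone search, the ellipsoid method minimizes the dual objective over a box to relative accuracy $\epsilon$ in $O(K^2\log(1/\epsilon))$ updates. For ISB, we use the following result.

*Chen–Teng theorem [13, Th. 2.2]:* Consider functions $f:\{1,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $y+f(y)$ always lies in the grid, and $\|f(y)-f(y')\|\le1$ whenever $\|y-y'\|\le1$. Every such function has a zero. For fixed $d\ge2$ and large $n$, every randomized algorithm that finds a zero needs $\Omega(n^{d-1})$ expected evaluations on some such $f$.

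*Theorem 3:* Fix $K\ge8$ and $\Lambda\ge3$. There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon$. For every dual update rule whose proposals lie in $[1/\Lambda,\Lambda]^K$, there is a $K$-user system with an $\epsilon$-balanced vector in that box, on which the expected number of proposals until an $\epsilon$-balanced one is at least

$$c\,\epsilon^{-(K-7)}.$$

The number of tones may depend on $\epsilon$.

*Proof:* Let $d=K-6$ and $n=\lfloor1/(4d\epsilon)\rfloor$. Given $f$ as above, let $F$ be its multilinear interpolation on $[1,n]^d$. Then $F$ is $d$-Lipschitz and $y+F(y)\in[1,n]^d$.

On the vertices of a unit cell, no coordinate of $f$ takes both signs. If the cell has no zero vertex, it follows that $\sum_k|F_k(y)|=1$ throughout the cell. Hence $\|F(y)\|<1/d$ implies that a cell containing $y$ has a zero vertex.

Let $y$ be $nx$ clipped to $[1,n]^d$, and define $G(x)=(y+F(y))/n$. This map is $(d+1)$-Lipschitz, with values in $[1/n,1]^d$. Apply Lemma 3 to each coordinate with $\eta=\epsilon/(2d+15)$, so that the error in (6) is at most $\epsilon$. For each $(k,t)$, append blank copies until there are $\lceil e/\eta\rceil$ copies in total. Add the private tones of (7). The number of tones, the weights, and the budgets are now independent of $f$.

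A zero $y$ of $f$ gives an $\epsilon$-balanced vector, with $x=y/n$ and auxiliary prices one. Conversely, an $\epsilon$-balanced vector in the box has $\|G(x)-x\|\le2\epsilon$. Clipping cannot increase the distance to $G(x)$, so $\|F(y)\|\le2\epsilon n<1/d$. It therefore locates a zero of $f$.

Finally, consider one proposal. Tones with $\|t-x\|>2\eta$ end in the same state whether or not they are blank. The output thus depends on $f$ only through the numbers $n_k(t)$ with $\|t-x\|\le2\eta$. Since $2\eta n<1/2$, these numbers and the vertices of the cell containing $y$ involve at most $4^d$ values of $f$. A rule using $T_2$ proposals therefore finds a zero with at most $4^dT_2$ evaluations. The Chen–Teng theorem completes the proof. ■

On these systems, trying every grid point $x=y/n$ succeeds with $O(\epsilon^{-(K-6)})$ proposals. No rule improves the exponent of this exhaustive price search by more than one.

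### B. Algorithms That Know the Channel

Theorem 3 restricts both the price range and the access to the channel. Both restrictions can be dropped in exchange for a complexity assumption. Recall that computing a Nash equilibrium is complete for the class PPAD.

An instance of *Pure-Circuit* has nodes $1,\dots,m$ and gates, each on three distinct nodes. Every node is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [14, Th. 2.1].

*Theorem 4:* Fix integer loading with any bit cap, and any $\epsilon>0$, however large. Given a system with rational data, finding an $\epsilon$-balanced vector in $[0,\infty)^K$ is PPAD-hard. This holds even for systems in which such a vector exists and at most nine users are coupled by crosstalk on each tone.

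*Proof:* Create one main user per node, and six shared auxiliary users. Let $X=8\epsilon$. Let $\langle\cdot\rangle$ denote clipping to $[0,1]$, and put $y_j=\langle x_j/X\rangle$. Define

$$\begin{aligned}\text{NOR:}\quad&G_w=X\langle2-4\max\{y_u,y_v\}\rangle,\\ \text{PURIFY:}\quad&G_v=X\langle4y_u-1\rangle,\qquad G_w=X\langle4y_u-2\rangle.\end{aligned}\tag{8}$$

Each $G_k$ is $4$-Lipschitz. Take an integer $\Lambda\ge\max\{3,e^{X+3\epsilon}\}$, and $\eta\le\min\{\epsilon/23,1/20\}$.

For each node $k$, apply Lemma 3 with $d=3$ to the nodes of the gate that outputs $k$. On these tones, the remaining main users have noise $\Lambda$ and no crosstalk. Choose $e^\eta,e^h,\tau,A$ rational, and use a rational main budget within a factor $e^\eta$ of $Q$. Relative to this budget, the error in (6) is at most $22\eta<\epsilon$. Add the private tones of (7).

Next add crosstalk-free tones on which every user $u$ has noise $\Lambda\omega_u$. On each of them, $u$ is silent if $\lambda_u\ge1/\Lambda$ and otherwise uses power at least $\Lambda\omega_u$. Add enough of them that $\lambda_u<1/\Lambda$ forces $D_u>e^\epsilon P_u$. There are $O(m)$ tones in all, drawn from a fixed finite list up to relabeling. The construction takes polynomial time.

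By Brouwer's theorem, $G$ has a fixed point in $[0,X]^m$. Together with auxiliary prices one, it gives an $\epsilon$-balanced vector. Nearby rational main prices do so as well.

Now let $\lambda$ be any $\epsilon$-balanced vector. The added tones ensure that all prices are at least $1/\Lambda$ and that the auxiliary prices are below $3/2$. The upper bound in Lemma 3 then gives $x_k\le X+2\epsilon<\ln\Lambda$. So both sides of (6) apply, and $\|G(x)-x\|\le2\epsilon$. Hence $|G_k/X-y_k|\le1/4$ for every $k$.

Assign $0$ to node $k$ if $y_k\le1/4$, assign $1$ if $y_k\ge3/4$, and assign $\bot$ otherwise. Then $G_k=0$ forces the value $0$, and $G_k=X$ forces the value $1$. By (8), each NOR gate is satisfied and each PURIFY gate copies a Boolean input. For any input to a PURIFY gate, $y_u\ge1/2$ gives $G_v=X$, and $y_u\le1/2$ gives $G_w=0$. All gates are therefore satisfied. ■

On these systems, the exhaustive search of OSB need only examine $(B+1)^9$ bit vectors per tone, with the uncoupled users optimized separately. The true dual objective is thus computable in polynomial time. The hardness in Theorem 4 is introduced by the approximation.

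## VI. Length of the Inner Loop

At the relevant prices, all tones so far settle within four sweeps. The inner loop can also be slow. We use a binary counter, a standard device for local search lower bounds (see [16], [17] for such bounds in other models).

*Theorem 5:* For every $m\ge1$ and $\Lambda\ge1$, there is a tone with $K=3m$ users and integer weights at most $2\cdot4^m$ on which the inner loop takes at least $2^{m+1}-2$ sweeps, for all prices in $[1/\Lambda,\Lambda]^K$.

*Proof:* Take $\delta=1/10$ and switches $z_1,\dots,z_m,c_1,\dots,c_m,o_1,\dots,o_m$, updated in this order.

| User | Weight | Targets |
|---|---|---|
| $z_i$ | $1$ | $o_i$, and $c_l$ for $l>i$ |
| $c_i$ | $4^i$ | $z_i$, $o_j$ for $j<i$, and $c_l$ for $l\ne i$ |
| $o_i$ | $2\cdot4^i$ | $z_i$ and $c_i$ |

Examine the state just after the turn of $z_m$. It *shows* $\beta\in\{0,1\}^m$ if the loud users are the $z_i$ with $\beta_i=0$, the $o_i$ with $\beta_i=1$, and at most one leftover $c_l$ with $\beta_l=1$, while all others are silent. In the first sweep the state shows zero.

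Suppose that the state shows $\beta$, and let $i$ be its lowest zero position. Each $c_j$ with $j<i$ is silenced by $o_j$. Each $c_l$ with $l>i$ is silenced by $z_i$. If a leftover user blocks $c_i$, then all $c$ users end silent. By Lemma 1a) and b), the next examined state again shows $\beta$, with no leftover. We may therefore assume that $c_i$ hears nothing at its turn.

Its stake is at most $(1+\sum_{j<i}2\cdot4^j)R\le(4^i-1)R$. So it becomes loud, with weighted rate at least $4^iR-\delta$ and hence SINR in $[1/3,\gamma]$. It silences the $o_j$ with $j<i$. User $o_i$ is still silenced by $z_i$.

In the next sweep, each $z_j$ with $j<i$ has the rate of $c_i$ at stake, and stays silent by Lemma 1c). User $z_i$ is silenced. User $c_i$ remains loud, and keeps the other $c$ users and the $o_j$ with $j<i$ silent. Now $o_i$ hears nothing and has stake at most $4^iR$, so it becomes loud.

In the following sweep, $c_i$ is a target of the loud user $o_i$. Each $z_j$ with $j<i$ thus has stake at most $\delta/3$ and becomes loud, while $z_i$ stays silent. Throughout, the pairs $z_l,o_l$ with $l>i$ keep their status by Lemma 1a) and b). The state now shows $\beta+1$, with leftover $c_i$.

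Each of the $2^m-1$ increments takes at least two sweeps. ■

## VII. Conclusion

This paper examines how far the efficiency of dual spectrum optimization survives when the per-tone search is replaced by coordinate ascent. With a fixed order and a restarted inner loop, the power response of all but six users can be essentially arbitrary. The prices may fail to converge, and balancing them is as hard as a general fixed-point search. Neither $T_1$ nor $T_2$ has a polynomial worst-case bound in the settings considered.

A polynomial guarantee must therefore use properties of the channel or the weights, or change the algorithm. The lower bounds on dual updates do not cover warm starts, or the version of ISB in [3], which interchanges the two loops. Whether similar bounds hold with equal weights and weak crosstalk remains open.

## References

[1] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

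[2] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, and T. Bostoen, "Optimal multiuser spectrum balancing for digital subscriber lines," *IEEE Trans. Commun.*, vol. 54, no. 5, pp. 922–933, 2006.

[3] R. Cendrillon and M. Moonen, "Iterative spectrum balancing for digital subscriber lines," in *Proc. IEEE ICC*, 2005, pp. 1937–1941.

[4] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[5] Y. Bi and A. Tang, "Duality gap estimation via a refined Shapley–Folkman lemma," *SIAM J. Optim.*, vol. 30, no. 2, pp. 1094–1118, 2020.

[6] Y.-F. Liu, "Dynamic spectrum management: A complete complexity characterization," arXiv:1510.05860.

[7] J. Papandriopoulos and J. S. Evans, "SCALE: A low-complexity distributed protocol for spectrum balancing in multiuser DSL networks," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

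[8] P. Tsiaflakis, I. Necoara, J. A. K. Suykens, and M. Moonen, "Improved dual decomposition based optimization for DSL dynamic spectrum management," arXiv:1302.3146.

[9] G. Debreu, "Excess demand functions," *J. Math. Econ.*, vol. 1, 1974.

[10] H. Scarf, "Some examples of global instability of the competitive equilibrium," *Int. Econ. Rev.*, vol. 1, no. 3, 1960.

[11] C. H. Papadimitriou and M. Yannakakis, "An impossibility theorem for price-adjustment mechanisms," *Proc. Nat. Acad. Sci.*, vol. 107, no. 5, 2010.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[13] X. Chen and S.-H. Teng, "Paths beyond local search: A nearly tight bound for randomized fixed-point computation," arXiv:cs/0702088; conference version in *Proc. IEEE FOCS*, 2007.

[14] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in *Proc. IEEE FOCS*, 2022; arXiv:2209.15149.

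[15] X. Chen, C. Kroer, and R. Kumar, "The complexity of pacing for second-price auctions," arXiv:2103.13969.

[16] A. Haken and M. Luby, "Steepest descent can take exponential time for symmetric connection networks," *Complex Syst.*, vol. 2, 1988.

[17] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, no. 1, 1991.
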